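\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\parskip \baselineskip
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\e}{\mathfrak{e}}

\begin{document}

\begin{center}
{\Large \bf Parameters lost under pgf composition, and the four growth laws of analytic positive stopping models}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

Repeated use of a randomly stopped sum, maximum or minimum usually keeps adding parameters to a statistical model. We ask how many. We prove that composing two finite-dimensional analytic families of non-constant functions of one real variable loses at most three parameters, however large the families are. For positive stopping models with continuously differentiable probabilities the loss is at most two. Both bounds are sharp. We then determine all possible sequences $d(n)$, where $d(n)$ is the dimension of the $n$-fold pgf composition of a connected, analytic, positive stopping model of dimension $k\ge1$. For $n\ge2$ the sequence is one of $kn$, $kn-(n-1)$, $kn-(n-2)$ and $kn-2(n-1)$. The third law requires $k\ge3$, the fourth requires $k\ge4$, and every remaining case occurs.

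\section{Introduction}

Randomly stopped sums, which go back to Neyman (1939) and Feller (1943), and randomly stopped extremes, studied by Shaked (1975) and Marshall and Olkin (1997), enlarge a statistical model by the same device. A function describing the initial distribution is substituted into the probability generating function (pgf) of a variable from a stopping model $\N$. Doing so $n$ times amounts to using the stopping model $\N^{\circ n}$, whose pgfs are the compositions of $n$ pgfs from $\N$.

Valero and Ginebra (2026) study the case in which repetition adds nothing. They show that a regular, connected, finite-dimensional positive stopping model that is closed under composition is a one-parameter commuting family. Their argument rests on the unbounded growth of the dimension of certain sets of compositions (their Lemma 1), for which they give no rate.

This leaves a question about every model that is not closed. If $\N$ has dimension $k$, then $\N^{\circ n}$ is written with $kn$ parameters. What is its actual dimension $d(n)$? Equivalently, consider a Galton--Watson process whose offspring law varies within $\N$ from one generation to the next. How many of its parameters are locally identifiable from the law of generation $n$?

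Our first result, Theorem \ref{thm:ineq}, bounds the loss in a single composition. For finite-dimensional analytic families $\mathcal A$ and $\mathcal B$ of non-constant functions of one real variable,
\begin{equation}\label{eq:intro}
\dim(\mathcal A\circ\mathcal B)\ \ge\ \dim\mathcal A+\dim\mathcal B-3 .
\end{equation}
For positive stopping models with continuously differentiable probabilities, $3$ can be replaced by $2$. No closure or group structure is assumed. Instead, we show that the lost parameters always come from a finite-dimensional Lie algebra acting between the two factors. In this respect (\ref{eq:intro}) resembles the sumset theorem of Kneser (1953), where the loss is measured by a subgroup.

Our main result, Theorem \ref{thm:main}, answers the question for connected, analytic, positive stopping models of dimension $k\ge1$. Each of them obeys one of four growth laws, and $d(2)$ and $d(3)$ decide which. In particular:
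\begin{enumerate}
\item A one-parameter model of this kind either lies in a commuting family, or has $d(n)=n$ for all $n$.
\item In every dimension $k\ge3$ there are models that lose no parameter when used twice, but lose one at each further use.
\item In every dimension $k\ge4$ there are models that lose two parameters at each use after the first, although no two-parameter model in this class is closed.
\end{enumerate}

When $\mathcal A=\mathcal B$ is a local group, (\ref{eq:intro}) reduces to the theorem of Lie (1880) that a finite-dimensional group acting on the line has dimension at most three. In model theory, Hrushovski's group configuration extracts a group from families of plane curves whose composition does not increase dimension (see Pillay, 1996), and compositions are used to build families of arbitrarily large dimension (Castle and Hasson, 2022). In differential algebra, Ait El Manssour, Sattelberger and Teguia Tabuguia (2023) bound from above the order of the differential equation satisfied by a composition. We know of no earlier lower bound for general analytic families that is within an additive constant of $\dim\mathcal A+\dim\mathcal B$.

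Section 2 fixes the notation. Section 3 treats one composition and Section 4 treats repeated compositions. Section 5 constructs models obeying each law, and Section 6 discusses the scope of the results. The propositions are proved in three appendices.

\section{Basic definitions and notation}

\subsection{Families and their dimension}

A \emph{$C^1$ family} is a family $(a_\alpha)$ of non-constant real formal power series, indexed by an open set $U\subset\R^m$, whose coefficients are continuously differentiable in $\alpha$. An \emph{analytic family} is a family of non-constant functions on an open interval $I$, indexed by a connected open set $U\subset\R^m$, such that $a_\alpha(t)$ is real analytic on $U\times I$. Open sets are understood to be non-empty. A prime denotes differentiation in the variable, and $\partial_\xi$ denotes differentiation in the parameter along $\xi\in\R^m$.

\begin{definition}
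The tangent space of a family at $\alpha$ is $T_\alpha=\{\partial_\xi a_\alpha\mid\xi\in\R^m\}$. The dimension of the family is $\max_\alpha\dim T_\alpha$.
\end{definition}

When the compositions are defined, $\mathcal A\circ\mathcal B$ is the family $(a_\alpha\circ b_\beta)$, indexed by $(\alpha,\beta)$. A \emph{box} is the product of an open set of values of $\alpha$ and an open set of values of $\beta$.

Let $\F=\R((y))$ be the field of formal Laurent series. We regard its elements as vector fields, with bracket $[u,v]=uv'-u'v$. The order of a series is its lowest exponent. A \emph{functional} on $\F$ is a finite linear combination of coefficients. Every finite-dimensional subspace of $\F$ is the common kernel of the functionals that vanish on it.

\begin{remark}\label{rem:rank}
We repeatedly use the following facts about a matrix with finitely many columns and any number of rows. If its entries depend continuously on a parameter, its rank is lower semicontinuous. Hence every open set contains an open set on which the rank is constant. There the kernel \emph{varies continuously}, meaning that it is locally spanned by continuous sections. Continuity of series is understood coefficientwise. If the entries are analytic on a connected set, the rank is maximal on a dense open set, and the sections can be taken analytic. We call a property \emph{generic} if it holds on a dense open set.
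\end{remark}

\subsection{Stopping models and their compositions}

A \emph{positive stopping model} $\N$ is a family of distributions on the positive integers, with pgfs
$$ h_\delta(t)=\sum_{i\ge1}p_i(\delta)t^i,\qquad \delta\in\mathcal D, $$
where $\mathcal D\subset\R^m$ is open. The model is $C^1$ if every $p_i$ is continuously differentiable. It is \emph{analytic} if its pgfs form an analytic family on $(-1,1)$; this includes the requirement that $\mathcal D$ be connected. For an analytic model, the dimension is also the largest dimension of the image of $\mathcal D$ under the maps $(p_1,\dots,p_j)$, so it is monotone under inclusion of models.

Each $h_\delta$ is an increasing bijection of $[0,1]$ with $h_\delta'>0$ on $(0,1)$. Unless it is the identity, it satisfies $h_\delta(t)<t$ on $(0,1)$ and $h_\delta'(0)<1$.

\begin{definition}
The model $\N^{\circ n}$ has pgfs $h_{\delta_1}\circ\dots\circ h_{\delta_n}$, indexed by $\mathcal D^n$. The growth sequence of $\N$ is $d(n)=\dim\N^{\circ n}$.
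\end{definition}

\section{Parameters lost in one composition}

\subsection{Vector fields shared by two families}

Let $(x_\alpha)$ and $(z_\beta)$ be $C^1$ families in the variable $y$, and consider the subspaces of $\F$ given by
$$ V_\alpha=\{\partial_\xi x_\alpha/x_\alpha'\}_\xi,\qquad W_\beta=\{\partial_\zeta z_\beta/z_\beta'\}_\zeta . $$
Thus $V_\alpha$ consists of the infinitesimal changes of variable whose effect on $x_\alpha$ can be reproduced by changing $\alpha$. These spaces move with the parameters and are usually not Lie algebras.

\begin{theorem}\label{thm:shared}
Every box contains a box on which the spaces $V_\alpha\cap W_\beta$, taken together, generate a Lie algebra $\e$ of dimension at most three.
\end{theorem}

We need the formal version of Lie's bound, with its standard proof.

\begin{lemma}\label{lem:lie}
A finite-dimensional Lie subalgebra of $\F$ has dimension at most three, and at most two if it lies in $y\R[[y]]$. It is abelian only if its dimension is at most one.
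\end{lemma}

\begin{proof}
Define the degree of a non-zero series as its order minus one. The dimension equals the number of degrees that occur. The bracket of elements of distinct degrees $i$ and $j$ is non-zero and has degree $i+j$. Hence there is at most one positive degree and at most one negative degree. In $y\R[[y]]$ no degree is negative.
\end{proof}

The substance of Theorem \ref{thm:shared} is that $\e$ has finite dimension. This follows from two propositions, proved in Appendix 1. The first concerns each family separately.

\begin{proposition}\label{prop:mc}
Suppose that $\dim V_\alpha$ and the order of $x_\alpha'$ are constant, and let $G_0\subset\F$ be a finite-dimensional subspace. There are a finite-dimensional subspace $G\supset G_0$ and an open set $U_1$ on which $\widetilde V_\alpha=V_\alpha\cap G$ varies continuously, such that for every open $U_2\subset U_1$ and every $\alpha\in U_2$,
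$$ [\widetilde V_\alpha,\widetilde V_\alpha]\subset\sum_{\alpha^*\in U_2}\widetilde V_{\alpha^*}. $$
\end{proposition}

The second uses the fact that $\alpha$ and $\beta$ move independently.

\begin{proposition}\label{prop:val}
Let $\widetilde V_\alpha$, $\widetilde W_\beta$ and $C_{\alpha\beta}\subset\widetilde V_\alpha\cap\widetilde W_\beta$ be non-zero subspaces of $\F$ that vary continuously on a box. Suppose that their respective spans over the box, $E_V$, $E_W$ and $E$, are finite-dimensional and do not change when the box is shrunk. Suppose also that
$$ [\widetilde V_\alpha,\widetilde V_\alpha]\subset E_V,\qquad [\widetilde W_\beta,\widetilde W_\beta]\subset E_W $$
throughout the box. Then $E$ generates a finite-dimensional Lie algebra.
\end{proposition}

\begin{proof}[Proof of Theorem \ref{thm:shared}]
Shrink the box until the orders of $x_\alpha'$ and $z_\beta'$ and the dimensions of $V_\alpha$, $W_\beta$ and $V_\alpha+W_\beta$ are constant. Then $C_{\alpha\beta}=V_\alpha\cap W_\beta$ has constant dimension and varies continuously. We may assume that it is non-zero.

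Choose $\alpha_0$ and finitely many points $\beta_i$ so that $\dim\sum_iC_{\alpha_0\beta_i}$ is as large as possible. The maximum exists because the sum lies in $V_{\alpha_0}$. For $\alpha$ near $\alpha_0$ the dimension of $\sum_iC_{\alpha\beta_i}$ is still maximal. For such $\alpha$ and every $\beta$ in the box, therefore,
$$ C_{\alpha\beta}\subset\sum_iC_{\alpha\beta_i}\subset\sum_iW_{\beta_i}=:G_0 . $$
Restrict $\alpha$ to this neighborhood and apply Proposition \ref{prop:mc} to both families with this $G_0$. On a smaller box we obtain spaces $\widetilde V_\alpha$ and $\widetilde W_\beta$ that contain $C_{\alpha\beta}$ and have finite-dimensional spans.

Among the boxes inside that one, choose one minimizing $\dim E+\dim E_V+\dim E_W$. Further shrinking leaves the three spans unchanged. Proposition \ref{prop:val} now applies, and Lemma \ref{lem:lie} gives the bound.
\end{proof}

\subsection{The dimension of a composition}

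\begin{theorem}\label{thm:ineq}
The difference $\dim\mathcal A+\dim\mathcal B-\dim(\mathcal A\circ\mathcal B)$ is non-negative, and it is:
\begin{enumerate}
\item[(i)] at most three, if $\mathcal A$ and $\mathcal B$ are analytic families and the members of $\mathcal B$ take values in the interval on which $\mathcal A$ is defined;
\item[(ii)] at most two, if $\mathcal A$ is an analytic positive stopping model and $\mathcal B$ is an analytic family with values in $(0,1)$;
\item[(iii)] at most two, if $\mathcal A$ and $\mathcal B$ are $C^1$ positive stopping models.
\end{enumerate}
\end{theorem}

\begin{proof}
The chain rule gives non-negativity. For the upper bounds, start from a box on which both tangent spaces have maximal dimension.

(i) Choose $\beta_0$ in the box and $t_0$ with $b_{\beta_0}'(t_0)\ne0$, and put $y_0=b_{\beta_0}(t_0)$. For $\beta$ near $\beta_0$, let $z_\beta$ be the local inverse of $b_\beta$ near $y_0$. Expand $x_\alpha=a_\alpha$ and $z_\beta$ in powers of $y-y_0$. Differentiating $z_\beta(b_\beta(t))=t$ gives $\partial_\zeta b_\beta=-(\partial_\zeta z_\beta/z_\beta')\circ b_\beta$, and hence
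\begin{equation}\label{eq:chain}
\partial_{(\xi,\zeta)}(a_\alpha\circ b_\beta)=
\left\{x_\alpha'\left(\frac{\partial_\xi x_\alpha}{x_\alpha'}-\frac{\partial_\zeta z_\beta}{z_\beta'}\right)\right\}\circ b_\beta .
\end{equation}
The tangent space of the composition therefore has dimension
$$ \dim(V_\alpha+W_\beta)=\dim\mathcal A+\dim\mathcal B-\dim(V_\alpha\cap W_\beta), $$
and Theorem \ref{thm:shared} gives the result.

(ii) First shrink the box so that the order of $a_\alpha$ at $0$ is constant. Then every $\partial_\xi a_\alpha/a_\alpha'$ is analytic on $[0,1)$ and vanishes at $0$. Brackets preserve these properties, so they hold for every element of the finite-dimensional algebra $\e$ obtained in (i). Expansion at $0$ embeds $\e$ in $y\R[[y]]$, and Lemma \ref{lem:lie} gives $\dim\e\le2$.

(iii) Shrink the box so that $a_\alpha$ and $b_\beta$ have constant orders, and let $s$ be the order of $b_\beta$. Write $b_\beta(t)=c_\beta(t)^s$, where $(c_\beta)$ is a $C^1$ family with $c_\beta(0)=0$ and $c_\beta'(0)>0$. Put $x_\alpha(y)=a_\alpha(y^s)$. These substitutions preserve the dimensions of the tangent spaces, and $a_\alpha\circ b_\beta=x_\alpha\circ c_\beta$. The calculation in (i) holds formally, with $c_\beta$ in place of $b_\beta$ and $z_\beta$ its compositional inverse. Since $x_\alpha$ has constant order, $V_\alpha\subset y\R[[y]]$, and again $\dim\e\le2$.
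\end{proof}

The M\"obius maps near the identity show that (i) is sharp. Example \ref{ex:IV} shows that (ii) and (iii) are sharp.

\section{Parameter growth under repeated composition}

Throughout this section $\N$ is an analytic positive stopping model of dimension $k\ge1$, with tangent spaces $T_\delta$. Since $k\ge1$, a generic $h_\delta$ is not the identity.

\subsection{Preliminary notation and results}

Given a finite-dimensional Lie algebra $\e$ of functions that are analytic on $[0,1)$ and vanish at $0$, define
$$ \Gamma_\delta=\{(u,v)\in\e\times\e\mid h_\delta'v-u\circ h_\delta\in T_\delta\}, $$
$$ L_\delta=\{u\mid(u,0)\in\Gamma_\delta\},\qquad R_\delta=\{v\mid(0,v)\in\Gamma_\delta\}. $$
The space $\Gamma_\delta$ records the pairs of infinitesimal changes of variable, on the left and on the right of $h_\delta$, that the model can absorb. By Remark \ref{rem:rank}, these spaces and the intersections $R_\delta\cap L_{\delta^*}$ have generically constant dimensions. The next two propositions are proved in Appendix 2.

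\begin{proposition}\label{prop:chains}
For every $n_0\ge3$ there is such an algebra $\e$, with $\dim\e\le2$, that has the following property. For $2\le n\le n_0$ and generic $(\delta_1,\dots,\delta_n)$, the number $kn-d(n)$ is the dimension of the space of chains
\begin{equation}\label{eq:chains}
(v_0,\dots,v_n)\in\e^{n+1},\qquad v_0=v_n=0,\qquad (v_{i-1},v_i)\in\Gamma_{\delta_i}\quad(1\le i\le n).
\end{equation}
\end{proposition}

\begin{proposition}\label{prop:free}
If $\dim\e=2$ and $R_\delta+L_{\delta^*}=\e$ for generic $(\delta,\delta^*)$, then $\dim\Gamma_\delta\le k$ for generic $\delta$.
\end{proposition}

\subsection{Main result}

\begin{theorem}\label{thm:main}
Let $\N$ be an analytic positive stopping model of dimension $k\ge1$. Exactly one of the following laws holds for all $n\ge2$:
\begin{center}
\begin{tabular}{lll}
Law I: & $d(n)=kn$; & \\
Law II: & $d(n)=kn-(n-1)$; & \\
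Law III: & $d(n)=kn-(n-2)$, & with $k\ge3$;\\
Law IV: & $d(n)=kn-2(n-1)$, & with $k\ge4$.
\end{tabular}
\end{center}
Conversely, each law occurs for every $k$ that it allows.
\end{theorem}

\begin{proof}
Fix $n_0\ge3$ and take $\e$ from Proposition \ref{prop:chains}. All parameters below are generic. Let $c\in\{0,1,2\}$ be the generic dimension of $R_\delta\cap L_{\delta^*}$. We count the chains (\ref{eq:chains}) in three cases.

\emph{Case 1: $R_\delta=0$ or $L_\delta=0$.} Starting from $v_0=0$ or from $v_n=0$, respectively, we find that every $v_i$ vanishes. This gives Law I.

\emph{Case 2: $\Gamma_\delta=L_\delta\times R_\delta$.} The conditions separate into $v_i\in R_{\delta_i}\cap L_{\delta_{i+1}}$ for $0<i<n$. The chains have dimension $c(n-1)$, which gives Law I, II or IV. If $c=2$, then $\Gamma_\delta=\e\times\e$ has dimension four, and Proposition \ref{prop:free} gives $k\ge4$.

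\emph{Case 3: $L_\delta$ and $R_\delta$ are non-zero, and $\Gamma_\delta$ strictly contains their product.} Projecting $\Gamma_\delta$ onto either factor shows that
$$ \dim L_\delta+\dim R_\delta<\dim\Gamma_\delta\le\dim\e+\min(\dim L_\delta,\dim R_\delta). $$
Hence $\dim\e=2$, both $L_\delta$ and $R_\delta$ are lines, and $\dim\Gamma_\delta=3$. The hyperplane $\Gamma_{\delta_i}$ has an equation $\ell_i(u)=r_i(v)$, where $\ker\ell_i=L_{\delta_i}$ and $\ker r_i=R_{\delta_i}$. The chain conditions become
\begin{equation}\label{eq:lin}
r_1(v_1)=0,\qquad \ell_i(v_{i-1})=r_i(v_i)\quad(1<i<n),\qquad \ell_n(v_{n-1})=0 .
\end{equation}
If $c=1$, then $\ker r_i=\ker\ell_{i+1}$. By induction, (\ref{eq:lin}) says exactly that each $v_i$ lies in this line. The chains have dimension $n-1$, which gives Law II.

If $c=0$, then $r_i(v_i)$ and $\ell_{i+1}(v_i)$ are coordinates for $v_i$. The $n$ equations in (\ref{eq:lin}) involve disjoint, non-empty sets of these $2(n-1)$ coordinates, so they are independent. The chains have dimension $n-2$, which gives Law III. Here $R_\delta+L_{\delta^*}=\e$, and Proposition \ref{prop:free} gives $k\ge3$.

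Thus one of the laws holds for $2\le n\le n_0$. The pair $(2k-d(2),\,3k-d(3))$ equals $(0,0)$, $(1,2)$, $(0,1)$ and $(2,4)$ under the four laws, respectively. The law is therefore unique and does not depend on $n_0$. The converse is proved by the examples of Section 5, which use only the part of the theorem just established.
\end{proof}

\subsection{Consequences for randomly stopped transformations}

The only growth sequence in Theorem \ref{thm:main} that is not strictly increasing is Law II with $k=1$. The following proposition, proved in Appendix 2, identifies that case.

\begin{proposition}\label{prop:koenigs}
If $k=1$ and Law II holds, there is an increasing analytic bijection $K:[0,1)\to[0,\infty)$ with $K'(0)=1$ such that $K\circ h_\delta=p_1(\delta)K$ for all $\delta$. In particular, the pgfs in $\N$ commute.
\end{proposition}

\begin{corollary}\label{cor:stop}
Let $\N$ be an analytic positive stopping model of dimension $k\ge1$. If $d(n+1)\le d(n)$ for a single $n\ge1$, then $d(n)=1$ for all $n$, and $\N$ has the form in Proposition \ref{prop:koenigs}. If $k=1$ and $\N$ does not have that form, then $d(n)=n$ for all $n$.
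\end{corollary}

For analytic models closed under composition, the first statement recovers the commutativity and the Koenigs representation found by Valero and Ginebra (2026).

The second statement is easy to apply. As those authors observe, the Koenigs representation forces $p_2/\{p_1(1-p_1)\}$ to be constant. This ratio is unbounded for the zero-truncated Poisson model. For the logarithmic model it tends to $1$ and to $1/2$ at the two ends of the parameter space. Both models therefore have $d(n)=n$.

Now let $\mathcal T$ be the $\N$-stopped maximum, minimum or sum. Describe an initial model $\mathcal X$ by functions $F_\gamma$ that are, respectively, its cdfs, its survival functions or its Laplace transforms. Then $\mathcal T^n(\mathcal X)$ is described by the functions $H\circ F_\gamma$, with $H$ a pgf of $\N^{\circ n}$. Measuring dimension through these functions, Theorem \ref{thm:ineq}(ii) gives the following.

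\begin{corollary}
If $\N$ is an analytic positive stopping model and $(F_\gamma)$ is an analytic family with values in $(0,1)$, then for every $n\ge1$,
$$ \dim\mathcal X+d(n)-2\ \le\ \dim\mathcal T^n(\mathcal X)\ \le\ \dim\mathcal X+d(n). $$
\end{corollary}

\section{Examples of stopping models obeying each law}

We first record an identity that is also used in Appendix 2. Let each factor of $H_n=h_1\circ\dots\circ h_n$ vary with derivative $\tau_i$. Write $\dot H_i$ for the resulting derivative of $H_i=h_1\circ\dots\circ h_i$, and put $v_i=\dot H_i/H_i'$ and $v_0=0$. The chain rule gives
\begin{equation}\label{eq:rec}
\tau_i=h_i'v_i-v_{i-1}\circ h_i .
\end{equation}
In particular, $H_n$ is unchanged to first order exactly when $v_n=0$.

\subsection{Models obeying Laws I and II}

\begin{example}
For $k\ge1$, let $\N$ consist of all distributions with support $\{1,\dots,k+1\}$. Suppose that $v_n=0$ in (\ref{eq:rec}). The function $v_{n-1}$ is rational, and $v_{n-1}\circ h_n=-\tau_n$ is a polynomial of degree at most $k+1=\deg h_n$ that vanishes at $0$ and $1$. Since $h_n$ maps $\mathbb C$ onto $\mathbb C$, the function $v_{n-1}$ has no finite pole. It is thus a polynomial of degree at most one vanishing at $0$ and $1$, so it is zero. Repeating the argument, all $v_i$ and all $\tau_i$ vanish. Hence $\N$ obeys Law I.
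\end{example}

\begin{example}
The geometric pgfs $G_\theta(t)=\theta t/\{1-(1-\theta)t\}$, with $0<\theta<1$, satisfy $G_\theta\circ G_\eta=G_{\theta\eta}$ and obey Law II with $k=1$.

Let $\mathcal M$ have pgfs $G_\theta(G_\eta(t)^2)$. In the coordinate $x=t/(1-t)$ these become $\theta\eta^2x^2/(1+2\eta x)$, so $\dim\mathcal M=2$. Two adjacent geometric factors merge in $\mathcal M^{\circ2}$, which therefore has dimension at most three. By Theorem \ref{thm:main}, $\dim\mathcal M^{\circ n}=n+1$ for all $n$. For every $k\ge2$, it follows that $\mathcal M^{\circ(k-1)}$ has dimension $k$ and obeys Law II.
\end{example}

\subsection{Models obeying Laws III and IV}

For $(\lambda,\mu)$ near $(1,0)$, define a bijection $g_{\lambda,\mu}$ of $(0,1)$ by
$$ \cot\{\pi g_{\lambda,\mu}(t)\}=\lambda\cot(\pi t)+\mu . $$
These maps satisfy $g_{\lambda,\mu}\circ g_{\lambda^*,\mu^*}=g_{\lambda\lambda^*,\lambda\mu^*+\mu}$. They are compositions of short-time flows of the entire vector fields $\sin^2(\pi t)$ and $\sin(\pi t)\cos(\pi t)$. Hence they fix $0$ and $1$. On any prescribed disc they are holomorphic, jointly with their parameters, and uniformly close to the identity when $(\lambda,\mu)$ is close enough to $(1,0)$.

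Apart from the identity, none of these maps is a pgf. They can nevertheless be placed on both sides of a suitable pgf, as the next proposition shows. It is proved in Appendix 3.

\begin{proposition}\label{prop:pos}
For every $r\ge0$ there are polynomials $q_1,\dots,q_r$ with the following property. Put $P_\gamma(t)=2-\sqrt{4-3t}+\sum_{i=1}^r\gamma_iq_i(t)$. Then the functions
$$ g_{\lambda,\mu}\circ P_\gamma\circ g_{\lambda^*,\mu^*}, $$
for $(\lambda,\mu,\gamma,\lambda^*,\mu^*)$ in a small ball about $(1,0,0,1,0)$, are the pgfs of an analytic positive stopping model $\mathcal P_r$, all of whose tangent spaces have dimension $r+4$.
\end{proposition}

\begin{example}\label{ex:IV}
For $k\ge4$, take $\N=\mathcal P_{k-4}$. The two middle factors of type $g$ merge in $\N^{\circ2}$, so $d(2)\le2k-2$. By Theorem \ref{thm:main}, $\N$ obeys Law IV. For $k=4$ the growth sequence is $4,6,8,10,\dots$.
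\end{example}

\begin{example}
For $k\ge3$, let $\N$ be the $k$-dimensional submodel of $\mathcal P_{k-3}$ with pgfs
$$ g_{e^s,\mu}\circ P_\gamma\circ g_{\lambda,s}. $$
The composition of two of them is
$$ g_{e^{s_1},\mu_1}\circ P_{\gamma^{(1)}}\circ g_{\lambda_1e^{s_2},\,\lambda_1\mu_2+s_1}\circ P_{\gamma^{(2)}}\circ g_{\lambda_2,s_2}. $$
The map from $(s_1,\mu_1,\lambda_1,s_2,\mu_2,\lambda_2)$ to the six subscripts of the factors $g$ is a local diffeomorphism. Consequently $\N^{\circ2}$ has the same dimension as $\mathcal P_{k-3}^{\circ2}$, which is $2(k+1)-2=2k$ by Example \ref{ex:IV}. On the other hand,
$$ d(3)\le\dim\mathcal P_{k-3}^{\circ3}=3(k+1)-4=3k-1 . $$
Only Law III is compatible with these two facts. For $k=3$ the growth sequence is $3,6,8,10,\dots$.
\end{example}

\section{Discussion}

For analytic positive stopping models, commuting families are the only case of bounded growth. Every other model of dimension $k\ge1$ gains a fixed positive number of parameters at each use from the third onwards, and that number is $k$, $k-1$ or $k-2$. Laws III and IV cannot be seen by studying closed models, because they come from a group whose non-trivial elements are not pgfs. Law III also has a practical consequence: local identifiability of a twice-stopped model does not guarantee it for further repetitions, whereas $d(3)=3k$ does.

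Our dimensions concern local identifiability at generic parameter values. They do not exclude isolated coincidences between compositions, or larger losses at exceptional parameters. The classification uses analyticity, and for $C^1$ models we have proved only Theorem \ref{thm:ineq}(iii).

For analytic families of non-constant pgfs with mass at zero, Theorem \ref{thm:ineq}(i) gives $k-3\le d(n+1)-d(n)\le k$. Theorem \ref{thm:main} does not carry over as stated, since the two-parameter linear fractional family is closed under composition. We have not determined the possible growth sequences in that setting.

\section*{Appendix 1: Proofs of the propositions in Section 3}

\begin{proof}[Proof of Proposition \ref{prop:mc}]
Consider the pairs $(G,U_1)$ such that $G\supset G_0$ is finite-dimensional, $U_1$ is open and $\dim(V_\alpha\cap G)$ is constant on $U_1$. Choose a pair for which the constant is largest, and put $G^+=G+[G,G]$. Shrink $U_1$ until $\dim(V_\alpha\cap G^+)$ is also constant. By maximality, $V_\alpha\cap G^+=V_\alpha\cap G=\widetilde V_\alpha$ on $U_1$.

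Define the $\F$-valued one-form $\omega$ on $U_1$ by $\omega_\alpha(\xi)=\partial_\xi x_\alpha/x_\alpha'$. The space
$$ \Delta_\alpha=\omega_\alpha^{-1}(G^+)=\omega_\alpha^{-1}(G) $$
has constant codimension $q$ in $\R^m$ and varies continuously. So does its image $\widetilde V_\alpha$.

Each coefficient of $\omega$ is a finite sum of forms $f\,dg$, with $f$ and $g$ of class $C^1$. Such a form has the continuous distributional differential $df\wedge dg$. It follows that
\begin{equation}\tag{A.1}\label{eq:mc}
d\omega(\xi,\zeta)=\frac{\partial_\xi x\,\partial_\zeta x'-\partial_\zeta x\,\partial_\xi x'}{(x')^2}=[\omega(\xi),\omega(\zeta)],
\end{equation}
which is the Maurer--Cartan equation. The Leibniz rule holds for continuous forms with continuous differentials, by mollification.

Fix $\alpha\in U_2$. Choose functionals $\Lambda_1,\dots,\Lambda_q$ vanishing on $G^+$ such that the forms $\eta_i=\Lambda_i\omega$ are independent at $\alpha$. Near $\alpha$ they remain independent, and their common kernel is $\Delta$. By (\ref{eq:mc}) and the inclusion $[G,G]\subset G^+$, each $d\eta_i$ vanishes on $\Delta\times\Delta$.

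Let $\Lambda$ be any functional vanishing on $\sum_{\alpha^*\in U_2}\widetilde V_{\alpha^*}$, and put $\eta=\Lambda\omega$. Near $\alpha$ this form vanishes on $\Delta$, so
$$ \eta\wedge\eta_1\wedge\dots\wedge\eta_q=0 . $$
Differentiate this identity. Evaluate the result on two vectors $\xi,\zeta\in\Delta_\alpha$ and on $q$ vectors dual to the $\eta_i$. All the one-forms vanish on $\xi$ and $\zeta$, and $d\eta_i(\xi,\zeta)=0$. What remains is $d\eta(\xi,\zeta)=0$, which by (\ref{eq:mc}) says that $\Lambda[\omega(\xi),\omega(\zeta)]=0$. Since $\Lambda$ was arbitrary, the bracket lies in the required span.
\end{proof}

The proof of Proposition \ref{prop:val} is modeled on the fact that the regular vector fields on a projective variety form a finite-dimensional space. We use valuations to express the absence of poles. They are trivial on $\R$ and may have any rank, including zero. The following finiteness statement is classical (compare Zariski and Samuel, 1960, Appendix 4), and we recall its proof.

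\begin{lemma}\label{lem:fin}
Let $\mathbb K$ be a finitely generated field extension of $\R$, and let $E\subset\mathbb K$ be a non-zero finite-dimensional subspace. Then
$$ \overline E=\{u\in\mathbb K\mid \nu(u)\ge\min\nu(E)\text{ for every valuation $\nu$ of $\mathbb K$}\} $$
is finite-dimensional over $\R$.
\end{lemma}

\begin{proof}
Let $Y$ be an indeterminate and put $A=\R[EY]\subset\mathbb K(Y)$. If $u\in\overline E$, then $uY$ lies in every valuation ring of $\mathbb K(Y)$ that contains $A$, so it is integral over $A$. The elements of $\mathbb K(Y)$ that are algebraic over the fraction field of $A$ form a finite extension of that field. By Noether's theorem, the integral closure of a finitely generated domain over a field, in a finite extension of its fraction field, is a finite module (Eisenbud, 1995, Corollary 13.13). Since $A$ is Noetherian, the $A$-module generated by $\overline EY$ is generated by finitely many elements $u_iY$ with $u_i\in\overline E$. Comparing coefficients of $Y$ shows that the $u_i$ span $\overline E$ over $\R$.
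\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:val}]
Let $\mathbb K\subset\F$ be the field generated over $\R$ by $E_V+E_W$. By Lemma \ref{lem:fin}, it suffices to show that the Lie algebra generated by $E$ lies in $\overline E$.

Fix a valuation $\nu$ of $\mathbb K$, and let $S$ be one of $E$, $E_V$ and $E_W$. Elements with distinct values are linearly independent, so $\nu$ has a minimum on $S$. Call $s\in S$ \emph{leading in $S$} if it attains that minimum. The remaining elements form a proper subspace of $S$. Let $\mathcal O\subset\mathbb K$ be the $\R$-algebra generated by the ratios $s^*/s$, where $s^*$ and $s$ lie in the same one of the three spaces and $s$ is leading in it. Then $\nu\ge0$ on $\mathcal O$.

Choose $e$ leading in $E$, and let $D=e\,d/dy$, which is a derivation of $\F$. We claim that
\begin{equation}\tag{A.2}\label{eq:DO}
D\mathcal O\subset\mathcal O .
\end{equation}
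For non-zero $u,v\in\F$, write $u\sim v$ if $Du/u-Dv/v\in\mathcal O$. This is an equivalence relation. Suppose that $v\in C_{\alpha\beta}$ is leading in $E$ and that $u\in\widetilde V_\alpha$ is leading in $E_V$. Both lie in $\widetilde V_\alpha$, so $[v,u]\in E_V$, and
$$ \frac{Du}{u}-\frac{Dv}{v}=\frac ev\cdot\frac{[v,u]}{u}\in\mathcal O . $$
Thus $u\sim v$. In the same way, $w\sim v$ whenever $w\in\widetilde W_\beta$ is leading in $E_W$.

The spaces $C_{\alpha\beta}$ over any smaller box span $E$, so one of them contains an element leading in $E$. By continuity, so do the nearby ones. The same holds for the other two families. After three shrinkings, every $C_{\alpha\beta}$, $\widetilde V_\alpha$ and $\widetilde W_\beta$ contains an element leading in $E$, $E_V$ and $E_W$, respectively. Denote arbitrary such elements by $v_{\alpha\beta}$, $u_\alpha$ and $w_\beta$. They are all equivalent, because
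$$ v_{\alpha\beta}\sim u_\alpha\sim v_{\alpha\beta^*}\sim w_{\beta^*}\sim v_{\alpha^*\beta^*}. $$

A subspace of $S$ that contains a leading element is spanned by the leading elements it contains. The shrinkings have not changed the spans. Each of the three spaces $S$ therefore has a basis $s_1,\dots,s_j$ of mutually equivalent leading elements. For this basis,
$$ D\left(\frac{s_i}{s_1}\right)=\frac{s_i}{s_1}\left(\frac{Ds_i}{s_i}-\frac{Ds_1}{s_1}\right)\in\mathcal O . $$
By linearity, $D(s/s_1)\in\mathcal O$ for every $s\in S$. If $s$ is leading, then $s/s_1$ is a unit of $\mathcal O$, and the quotient rule gives $D(s^*/s)\in\mathcal O$ for every $s^*\in S$. This proves (\ref{eq:DO}).

Finally, $[fe,ge]=(fDg-gDf)e$. Hence $\mathcal Oe$ is a Lie algebra, and it contains $E$. Every element $u$ of the Lie algebra generated by $E$ therefore lies in $\mathbb K$ and satisfies $\nu(u)\ge\nu(e)=\min\nu(E)$. Since $\nu$ was arbitrary, $u\in\overline E$.
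\end{proof}

\section*{Appendix 2: Proofs of the propositions in Section 4}

\begin{proof}[Proof of Proposition \ref{prop:chains}]
Apply the proof of Theorem \ref{thm:ineq}(ii) with $\mathcal A=\mathcal B=\N^{\circ n_0}$, restricting $\mathcal B$ to $(0,1)$. By (\ref{eq:chain}), it gives an algebra $\e$ of the required kind such that, on an open subset of $\mathcal D^{2n_0}$,
\begin{equation}\tag{A.3}\label{eq:imp}
\partial_{(\xi,\zeta)}(a\circ b)=0\quad\Longrightarrow\quad\partial_\xi a/a'\in\e .
\end{equation}
This implication holds exactly when the two linear maps
$$ (\xi,\zeta)\mapsto\partial_{(\xi,\zeta)}(a\circ b),\qquad
(\xi,\zeta,u)\mapsto\big(\partial_{(\xi,\zeta)}(a\circ b),\ \partial_\xi a-a'u\big),\quad u\in\e, $$
have kernels of the same dimension. Both maps depend analytically on the point of the connected set $\mathcal D^{2n_0}$. Hence (\ref{eq:imp}) holds generically.

Let $0<i<n\le n_0$, and use the notation of (\ref{eq:rec}) with $h_j=h_{\delta_j}$. Complete $H_i$ to a composition $a$ of length $n_0$ by adding factors on its left. Complete $h_{i+1}\circ\dots\circ h_n$ to a composition $b$ of length $n_0$ by adding factors on its right. Coordinate projections of dense open sets are dense and open, so for generic $(\delta_1,\dots,\delta_n)$ the added factors can be chosen so that (\ref{eq:imp}) holds. When they are held fixed, $\partial_\xi a/a'=v_i$. Thus $v_n=0$ implies $v_i\in\e$.

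The map $(\tau_1,\dots,\tau_n)\mapsto\dot H_n$ on $\prod_iT_{\delta_i}$ generically has a kernel of dimension $kn-d(n)$. We have shown that every element of this kernel gives a chain (\ref{eq:chains}). Conversely, (\ref{eq:rec}) recovers a unique element of the kernel from each chain.
\end{proof}

The remaining proofs use two lemmas. For an analytic function $\phi$ with $\phi'>0$, let $S_\phi$ be the span of $1/\phi'$ and $\phi/\phi'$. These are the vector fields that are affine in the coordinate $\phi$.

\begin{lemma}\label{lem:end}
Let $\phi:(0,1)\to(-\infty,0)$ be an analytic bijection with $\phi'>0$. For generic $\delta$, every $u\in S_\phi$ such that $u\circ h_\delta\in T_\delta$ or $h_\delta'u\in T_\delta$ is a multiple of $\phi/\phi'$.
\end{lemma}

\begin{proof}
Near a generic $\delta$, the solutions $(\xi,u)\in\R^m\times S_\phi$ of $\partial_\xi h_\delta=u\circ h_\delta$ form an analytic vector bundle. Extend a given solution to a local section and integrate its first component. This produces a curve of pgfs $h_\sigma$ with
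$$ \partial_\sigma h_\sigma=u_\sigma\circ h_\sigma,\qquad u_\sigma=(\lambda_\sigma\phi+\mu_\sigma)/\phi',\qquad u_0=u . $$
For each $t$, the function $x(\sigma)=\phi(h_\sigma(t))$ solves $dx/d\sigma=\lambda_\sigma x+\mu_\sigma$. Hence $\phi\circ h_\sigma=A_\sigma\,\phi\circ h_0+B_\sigma$, where $B_\sigma$ is the solution that starts at zero. Letting $t\to1$ gives $B_\sigma=0$ for all $\sigma$, and so $\mu_0=0$.

In the other case we obtain a curve with $\partial_\sigma h_\sigma=h_\sigma'u_\sigma$. Then $\partial_\sigma h_\sigma^{-1}=-u_\sigma\circ h_\sigma^{-1}$, and the same argument applies to the inverses.
\end{proof}

\begin{lemma}\label{lem:inj}
Let $0<t_1\le1$, and let $\phi:(0,t_1)\to\R$ be an analytic bijection with $\phi'>0$. Suppose that $\phi(t)\sim-Ct^{-j}$ as $t\to0$, for some $C,j>0$. If $h$ is a pgf other than the identity, with $h(0)=0$, then $(u,v)\mapsto h'v-u\circ h$ is injective on $S_\phi\times S_\phi$.
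\end{lemma}

\begin{proof}
The function $f=\phi\circ h\circ\phi^{-1}$ is analytic on $\R$ and satisfies $f'>0$ and $f(x)<x$. If $h$ has order $s$ at zero, then $f(x)\sim-C_1|x|^s$ as $x\to-\infty$, for some $C_1>0$.

Suppose that $h'v=u\circ h$ with $(u,v)\ne0$, so that $v\ne0$. Write $v=(\lambda\phi+\mu)/\phi'$ and $u=(\lambda^*\phi+\mu^*)/\phi'$. Then $(\lambda x+\mu)f'=\lambda^*f+\mu^*$, and differentiating gives
$$ (\lambda x+\mu)f''=(\lambda^*-\lambda)f' . $$
If $\lambda\ne0$, evaluation at $x=-\mu/\lambda$ gives $\lambda^*=\lambda$. If $\lambda=0$ and $\lambda^*\ne0$, then $f$ is a constant plus a multiple of an exponential, which contradicts its behavior at $-\infty$. Thus $\lambda^*=\lambda$ in all cases, and $f$ is affine.

An affine function that lies below the diagonal on all of $\R$ is a translation. Hence $\phi(h(t))/\phi(t)\to1$ as $t\to0$. This gives $h'(0)=1$, a contradiction.
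\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:free}]
By Lemma \ref{lem:lie}, $\e$ is not abelian, so it has a basis $w,v$ with $[w,v]=w$. Being a bracket of two functions that vanish at $0$, the function $w$ has order at least two there. Choose its sign so that $w>0$ just to the right of $0$. Let $t_1$ be its first zero in $(0,1)$, or put $t_1=1$ if there is none.

On $(0,t_1)$ the function $\phi=v/w$ satisfies $\phi'=1/w$. Hence $\e=S_\phi$ there, and $\phi(t)\sim-Ct^{-j}$ as $t\to0$, with $C>0$ and $j\ge1$.

We claim that $\phi(t)\to\infty$ as $t\to t_1$. If $t_1<1$, this follows from the divergence of the integral of $1/w$ at a zero of $w$. If $t_1=1$ and the limit is finite, subtract it from $\phi$, which leaves $S_\phi$ unchanged. Lemma \ref{lem:end} then puts $R_\delta$ and $L_{\delta^*}$ in the same line, contrary to the hypothesis.

Lemma \ref{lem:inj} now shows that $(u,v)\mapsto h_\delta'v-u\circ h_\delta$ embeds $\Gamma_\delta$ in $T_\delta$ for generic $\delta$.
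\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:koenigs}]
Proposition \ref{prop:chains} with $n=2$ shows that $R_\delta\cap L_{\delta^*}$ is generically a line. Both $R_\delta$ and $L_\delta$ embed in $T_\delta$, which has dimension at most one. Hence $R_\delta=L_{\delta^*}$ on a box, and both equal a fixed line $\R w$ there. By analyticity, $h_\delta'w$ and $w\circ h_\delta$ belong to $T_\delta$ for generic $\delta$. For such $\delta$,
$$ w\circ h_\delta=\kappa_\delta h_\delta'w,\qquad\kappa_\delta\ne0 . $$
A zero of $w$ in $(0,1)$ would produce, under iteration of $h_\delta$, zeros accumulating at $0$. This is impossible, so we may take $w>0$ on $(0,1)$.

Let $\phi$ be an antiderivative of $1/w$. It tends to $-\infty$ at $0$. It tends to $\infty$ at $1$, since otherwise we could normalize its limit to be zero, and Lemma \ref{lem:end} would make $1/\phi'$ a multiple of $\phi/\phi'$. If $w$ had order at least two at $0$, the displayed identity would contradict Lemma \ref{lem:inj}. We may therefore rescale $w$ so that $w'(0)=1$. With a suitable constant of integration, $K=e^\phi$ is then an increasing analytic bijection from $[0,1)$ to $[0,\infty)$ with $K'(0)=1$.

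The function $\phi\circ h_\delta\circ\phi^{-1}$ has constant derivative $1/\kappa_\delta$ and lies below the diagonal on $\R$, so it is a translation. Thus $K\circ h_\delta$ is a constant multiple of $K$, and differentiation at $0$ shows that the constant is $p_1(\delta)$. By continuity this holds for every $\delta$.
\end{proof}

\section*{Appendix 3: Proof of the proposition in Section 5}

\begin{proof}[Proof of Proposition \ref{prop:pos}]
Put $P(t)=2-\sqrt{4-3t}$, which is a pgf with $P(0)=0$, and put $\phi(t)=-\cot(\pi t)$. At the base point, the derivatives in $\lambda,\mu,\lambda^*,\mu^*$ span
$$ \{P'v-u\circ P\mid u,v\in S_\phi\}. $$
This space has dimension four by Lemma \ref{lem:inj}. Choose real polynomials $q_1,\dots,q_r$ that vanish at $0$ and $1$ and are linearly independent modulo this space. The tangent spaces near the base point then have dimension $r+4$.

Each function $h=g_{\lambda,\mu}\circ P_\gamma\circ g_{\lambda^*,\mu^*}$ fixes $0$ and $1$. It is analytic, jointly with the parameters, on a neighborhood of the closed unit disc, and its Taylor coefficients are real. It remains to show that those of positive index are positive.

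On $|t|\le3$ we can write
$$ 4-3g_{\lambda^*,\mu^*}(t)=(1-t/\rho)\,M(t)^2, $$
with $\rho$ real and $M$ holomorphic. As the parameters approach the base point, $\rho\to4/3$ and $M\to2$ uniformly. Consequently $h(t)=\Psi(t,\sqrt{1-t/\rho})$, where
$$ \Psi(t,\sigma)=g_{\lambda,\mu}\Big(2+\sum_i\gamma_iq_i(g_{\lambda^*,\mu^*}(t))-M(t)\sigma\Big). $$
This function is holomorphic for $|t|,|\sigma|\le2$ and tends to $2-2\sigma$ uniformly there. Split it into its even and odd parts in $\sigma$, and substitute $\sigma^2=1-t/\rho$. Given $\epsilon>0$, for parameters close enough to the base point we obtain $1<\rho\le3/2$ and
$$ h(t)=A(t)-B(t)\sqrt{1-t/\rho}, $$
where $A$ and $B$ are holomorphic and within $\epsilon$ of $2$ on $|t|\le2$.

Write $1-\sqrt{1-x}=\sum_{n\ge1}c_nx^n$ and put $c_0=1$. The numbers $c_n(1+n)^{3/2}$ lie between two positive constants, so $c_{n-j}\le C(1+j)^{3/2}c_n$ for $0\le j\le n$. Let $p_n$ be the coefficient of $t^n$ in $h$. Cauchy's estimates for $A-2$ and $B-2$ give, for every $n\ge1$,
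$$ |\rho^np_n-2c_n|\le\epsilon\left(\tfrac34\right)^n+\epsilon\sum_{j=0}^n\left(\tfrac34\right)^jc_{n-j}\le C_1\epsilon\,c_n, $$
where $C_1$ is an absolute constant. Taking $\epsilon<2/C_1$ makes every $p_n$ positive.
\end{proof}

\section{Bibliography}

\begin{description}

\item[] Ait El Manssour, R., Sattelberger, A.-L., Teguia Tabuguia, B. (2023). D-algebraic functions. arXiv:2301.02512.

\item[] Castle, B., Hasson, A. (2022). Very ampleness in strongly minimal sets. arXiv:2212.03774.

\item[] Eisenbud, D. (1995). \emph{Commutative Algebra with a View Toward Algebraic Geometry}. New York: Springer.

\item[] Feller, W. (1943). On a general class of ``contagious'' distributions. \emph{Annals of Mathematical Statistics}, 14, 389-400.

\item[] Kneser, M. (1953). Absch\"atzung der asymptotischen Dichte von Summenmengen. \emph{Mathematische Zeitschrift}, 58, 459-484.

\item[] Lie, S. (1880). Theorie der Transformationsgruppen I. \emph{Mathematische Annalen}, 16, 441-528.

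\item[] Marshall, A.W., Olkin, I. (1997). A new method for adding a parameter to a family of distributions with application to the exponential and Weibull families. \emph{Biometrika}, 84, 641-652.

\item[] Neyman, J. (1939). On a new class of ``contagious'' distributions applicable in entomology and bacteriology. \emph{Annals of Mathematical Statistics}, 10, 35-57.

\item[] Pillay, A. (1996). \emph{Geometric Stability Theory}. Oxford University Press.

\item[] Shaked, M. (1975). On the distribution of the minimum and of the maximum of a random number of i.i.d. random variables. In \emph{Statistical Distributions in Scientific Work, Vol. I}, ed. G.P. Patil, S. Kotz and J.K. Ord. Dordrecht: Reidel, 363-380.

\item[] Valero, J., Ginebra, J. (2026). Stopping models closed under pgf composition, and the stability of randomly stopped model extensions. arXiv:2609.30106.

\item[] Zariski, O., Samuel, P. (1960). \emph{Commutative Algebra, Vol. II}. Princeton: Van Nostrand.

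\end{description}

\end{document}
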